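# Probable Explanations In Generic Bayesian Networks: Tractability Without Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable explanation (MPE) in a Bayesian network is known to be tractable when the *joint* probability of explanation and evidence is high. We show that, generically, a high *posterior* probability suffices. Take any network with bounded indegree and a bounded number of values per variable, perturb its tables independently at random by a small constant amount, and let the resulting network generate the evidence. With high probability, our algorithm finds the exact MPE in time polynomial in the size of the network and in $1/q$, where $q$ is the posterior probability of the MPE. Treewidth, depth and the probability of the evidence are unrestricted. The result extends to enumeration, to approximate inference, and to Partial MAP with few intermediate variables. Under complexity-theoretic and cryptographic assumptions, it fails without the perturbation, with arbitrary evidence, or with many intermediate variables. For fixed $q$, the running time is doubly exponential in a power of the inverse size of the perturbation. Such a dependence is necessary if almost injective, local, exponentially one-way functions of linear output length exist.

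## 1 Introduction

Diagnosis, decoding and perception are often modeled as abduction: given a Bayesian network and the values $\mathbf e$ of some of its variables, find the most probable values $\mathbf m$ of the others. This problem is NP-hard [1], even to approximate [2]. Kwisthout's overview [3] asks which constraints a computational modeler can impose to make it tractable. It singles out two: low treewidth [4], and a high probability of the best explanation [5].

The second constraint is attractive, because it allows richly connected networks. However, it concerns the joint probability $\Pr(\mathbf m,\mathbf e)$. In a network with $n$ variables whose table entries are at least $\delta$, this is at most $(1-\delta)^n$. A modeler who says that an explanation is probable usually means that $\Pr(\mathbf m\mid\mathbf e)$ is high. Every particular image is extremely unlikely, but it may leave little doubt about the scene. Is abduction tractable whenever the evidence leaves little doubt?

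In the worst case it is not, as a formula may have just one satisfying assignment. Nor is it enough, under standard assumptions, that the network itself generates the evidence, as the network may compute a one-way function. We show that the answer changes when, in addition, the probabilities are slightly imprecise in the sense of smoothed analysis [6]. On *every* graph of bounded indegree, with a bounded number of values per variable, the exact MPE can then be found with high probability in time polynomial in the size of the network and the inverse posterior probability. The algorithm sees only the perturbed network. It follows that a polynomial-time observer identifies the hidden state of such a network almost as often as an ideal observer.

Sampling methods also avoid treewidth [7,8], but their guarantees need few observations, probable evidence, or some other means of doing inference. The closest results are on the recovery of planted assignments. They concern random graphs [9], pairwise observations on grids or graphs with expansion properties [10,11], amenable graphs with side information [12], or near-satisfying assignments for constraints of arity $k$ when there are at least about $n^{k/2}$ of them [13]. We are not aware of an earlier guarantee, in terms of the posterior probability, for arbitrary graphs of bounded indegree and unbounded depth. We borrow the scheme of a rough estimate followed by local repair from work such as [9]. The idea that a perturbation exposes correlations which parity-like functions hide is known from learning theory [14].

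After the preliminaries, we state the main theorem in Section 3 and prove it in Sections 4 and 5. Section 6 treats problem variants, Section 7 gives the intractability results, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Bayesian Networks

A Bayesian network $\mathcal B$ has variables $1,\dots,n$, in topological order. Variable $j$ has parents $\pi(j)$, children $\mathrm{ch}(j)$, and a rational table $\theta_j$ with one *row* $\theta_j(\cdot\mid\mathbf u)$ for each joint value assignment $\mathbf u$ to $\pi(j)$. The network defines
$$\Pr(\mathbf x)=\prod_j\theta_j(x_j\mid\mathbf x_{\pi(j)}).$$
Every variable has at most $k$ parents ($k\ge1$) and between $2$ and $d$ values. We write $|\mathcal B|$ for the encoding length. The *family* of $j$ is $\{j\}\cup\pi(j)$. Two variables are *adjacent* if they share a family, and connectivity of variables always refers to this moralized graph. A *case* is an assignment $\mathbf x$ to all variables, drawn from $\Pr$.

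### 2.2 Generic Networks

An *ensemble* consists of a fixed graph and independent random tables $\theta_1,\dots,\theta_n$, whose distributions may differ. We use $\mathbb P$ and $\mathbb E$ for the experiment that draws the tables, the cases and the coins of an algorithm. Rows are now random vectors. We use the inner product $\langle f,f'\rangle=\mathbb E\sum_v f(v)f'(v)$ and its norm.

Let $\delta$ and $\sigma$ be reciprocals of positive integers. An ensemble is *$(\delta,\sigma)$-generic* if:

1. every table entry is at least $\delta$;
2. for every arc $i\to j$ and all values $a\ne b$ of $i$, the convex hulls of $\{\theta_j(\cdot\mid\mathbf u):u_i=a\}$ and $\{\theta_j(\cdot\mid\mathbf u):u_i=b\}$ are at distance at least $\sigma$.

The hulls are formed with non-random coefficients. Intuitively, no fixed behavior of the other parents cancels the influence of $i$ on $j$. A similar condition is used for arbitrarily varying channels [15].

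**Lemma 1** *If the rows of a table are independent and each satisfies $\|f-\mathbb Ef\|^2\ge\omega$, then the table meets condition 2 for all $\sigma\le2\sqrt{\omega/d^k}$.*

**Proof.** A difference of points of the two hulls has the form $\sum_{\mathbf u}c_{\mathbf u}\theta_j(\cdot\mid\mathbf u)$ with $\sum|c_{\mathbf u}|=2$. Its squared norm is at least its variance, which is at least $\omega\sum c_{\mathbf u}^2\ge4\omega/d^k$. $\square$

For example, take *any* network and a rational $0<\rho\le\frac12$. Replace each row $f$ by $(1-2\rho)f$, plus $\rho$ times the uniform distribution, plus $\rho$ times a point mass at an independently and uniformly chosen value. No entry moves by more than $2\rho$. Lemma 1 applies with $\omega=\rho^2/2$, so the ensemble is generic for $\delta\le\rho/d$ and $\sigma\le\rho/d^k$.

### 2.3 Tools

Hoeffding's lemma [16] states that $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2w^2/8}$ if $X$ lies in an interval of length $w$. Hence a sum of $r$ independent terms, each in an interval of length 1, exceeds its mean by $a$ with probability at most $e^{-2a^2/r}$. Helly's theorem states that if finitely many convex sets in $\mathbb R^p$ have empty intersection, then so do at most $p+1$ of them.

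## 3 The Posterior Probability as a Parameter

We study the following problem.

POSTERIOR-$q$ MPE
**Instance:** A network $\mathcal B$ whose variables are partitioned into an evidence set $\mathbf E$, with joint value assignment $\mathbf e$, and an explanation set $\mathbf M$.
**Parameter:** $q=\max_{\mathbf m}\Pr(\mathbf m\mid\mathbf e)$.
**Output:** An assignment $\mathbf m$ to $\mathbf M$ that attains this maximum.

**Theorem 2** *There are an absolute constant $c$ and a randomized algorithm with the following property. Let $\mathcal B$ be drawn from a $(\delta,\sigma)$-generic ensemble, let $\mathbf x$ be a case of $\mathcal B$, and let $0<\eta<1$. With probability at least $1-\eta$, simultaneously for all evidence sets $\mathbf E$, the algorithm finds a most probable explanation of $\mathbf e=\mathbf x_{\mathbf E}$ in time*
$$(2/q)^C\,(|\mathcal B|/\eta)^c.$$
*Here $C$ depends only on $k,d,\delta,\sigma$, and $\ln C$ is bounded by a polynomial in $k$, $1/\sigma$, $\ln d$ and $\ln(1/\delta)$.*

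The algorithm receives $\mathcal B$, $\mathbf e$ and $k,d,\delta,\sigma,\eta$. It knows neither $q$ nor the ensemble. It learns to guess each variable from its children, makes one bottom-up pass, and repairs the result by an exact search.

### 3.1 Light and Heavy Variables

Put
$$\gamma=\sigma^2/8,\qquad H=\lceil k(1+\ln(1/\delta))/\gamma\rceil .$$
Let $D$ be the least positive integer such that
$$D\ge120HkL/\gamma^2,\qquad\text{where }R=2(d+1)(4kD)^2\text{ and }L=\lceil\ln R\rceil.\tag{1}$$
Since $L$ is logarithmic in $D$, this integer exists and is polynomially bounded in $k$, $1/\sigma$, $\ln d$ and $\ln(1/\delta)$. Further put
$$p=knd^3,\qquad N=\lceil4p/\eta\rceil,\qquad \xi=\frac{\eta}{4(N+2)},$$
and let $t$ be the least integer with $R^t\ge n/\xi$.

A variable is *heavy* if it has at least $D$ children, and *light* otherwise. A light variable lies in at most $D$ families.

**Lemma 3** *The number $s$ of light variables in $\mathbf M$ is at most $2\delta^{-D}\ln(1/q)$.*

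**Proof.** Take a most probable explanation and fix one alternative value for each of these variables. Switching $r$ of them changes at most $Dr$ factors, so it multiplies the probability by at least $\delta^{Dr}$. Summing over all subsets gives $1\ge q(1+\delta^D)^s$. Finally, $\ln(1+\delta^D)\ge\delta^D/2$. $\square$

We can therefore afford to try all values of the light explanation variables.

### 3.2 Blocks and Clusters

Outdegrees are unbounded, so we count in an auxiliary graph of bounded degree. Partition the children of each heavy variable $i$ into sets $J$ with $D\le|J|<2D$, and call each pair $(i,J)$ a *block* of $i$. The *size* $\mu(A)$ of a set $A$ of heavy variables is its number of blocks. Then $|A|\le\mu(A)$, at least $D\mu(A)$ arcs start in $A$, and at most $2D\mu(A)$ families meet $A$.

Join the blocks of each variable in a path. A block $(i,J)$ *covers* the families of the members of $J$, and the first block of $i$ also covers the family of $i$. Join any two blocks that cover a common family. This graph has at most $kn/D\le n$ vertices, and its degree is at most $2kD+2\le4kD$.

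A *cluster* is a nonempty connected set of heavy variables. Its blocks form a connected set. A *labeling* of a set of variables or blocks gives each element either a value of the variable concerned or a blank.

**Lemma 4** *There are at most $n(R/2)^m$ labeled connected sets of $m$ blocks, and at most that many labeled clusters of size $m$. In either case, those of size at most $m$ number at most $nR^m$ and can be listed in time polynomial in $nR^m$.*

**Proof.** A traversal of a spanning tree shows that a connected set of $m$ blocks is the vertex set of a walk with $2m-1$ vertices. There are at most $n(4kD)^{2m}$ such walks, and each set has at most $(d+1)^m$ labelings. $\square$

## 4 Recognition Models

Training a bottom-up model on simulated cases is the sleep phase of the wake-sleep algorithm [17]. We use a model that can be trained by linear programming.

A *recognition model* $g$ has a weight $g_{ij}(a,b,v)\in[-1,1]$ for each arc $i\to j$, each pair of values $a\ne b$ of $i$, and each value $v$ of $j$. We require $g_{ij}(a,b,v)=-g_{ij}(b,a,v)$. The weight is the vote of child $j$ for $a$ over $b$. There are at most $p$ weights. The *loss* of a block $(i,J)$ in a case $\mathbf x$ is
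$$\max\Big\{0,\ \max_{b\ne x_i}\sum_{j\in J}\big(\gamma-g_{ij}(x_i,b,x_j)\big)\Big\}.$$
We say that $g$ *fits* $\mathbf x$ if every connected set of at most $t$ blocks has total loss at most $kLt/\gamma$.

Given a labeled set of blocks, call a block $(i,J)$ *active* if its label is a value $b\ne x_i$. The total loss of a set is the maximum, over its labelings, of
$$X=\sum_{(i,J)\text{ active}}\ \sum_{j\in J}\big(\gamma-g_{ij}(x_i,b,x_j)\big),\tag{2}$$
where $b$ is the label of the block. So the models that fit $\mathbf x$ form a polytope, cut out of the set of all models by at most $nR^t$ inequalities.

Write $\ell(A)$ for the total loss of the blocks of $A$. For a cluster $A$, the walk in Lemma 4 can be cut into at most $2\mu(A)/t+1$ pieces of at most $t$ vertices. Hence, if $g$ fits $\mathbf x$, every cluster satisfies
$$\ell(A)\le(kL/\gamma)(2\mu(A)+t).\tag{3}$$

**Lemma 5** *There is a recognition model $g^*$, determined by the ensemble and the tables drawn from it, that fits a case with probability at least $1-\xi$.*

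**Proof.** Fix an arc $i\to j$ and values $a\ne b$. Let $f_a,f_b$ be a nearest pair of points of the two hulls in condition 2. Put $h=f_a-f_b$ and $\kappa=\langle h,f_a+f_b\rangle/2$, and define
$$g^*_{ij}(a,b,v)=-g^*_{ij}(b,a,v)=(h(v)-\kappa)/2 .$$
These weights lie in $[-1,1]$, and $\theta_j$ is the only random table they depend on. If $u_i=a$, the choice of a nearest pair gives $\langle h,\theta_j(\cdot\mid\mathbf u)\rangle\ge\langle h,f_a\rangle=\kappa+\|h\|^2/2$. Therefore
$$\mathbb E\sum_v\theta_j(v\mid\mathbf u)\,g^*_{ij}(a,b,v)\ge\sigma^2/4=2\gamma .$$
The same holds with $a$ and $b$ interchanged.

Reveal the pairs $(\theta_j,x_j)$ in topological order. Given the earlier pairs, $\mathbf x_{\pi(j)}$ is known and $\theta_j$ still has its original distribution. Fix a labeled connected set of at most $t$ blocks, and let $X_j$ be the sum of the terms of (2) with child $j$. The number $r_j\le k$ of these terms is determined by the earlier pairs. Conditionally on those pairs, $X_j$ has mean at most $-\gamma r_j$ and lies in an interval of length $2r_j$. For $\lambda=2\gamma/k$, Hoeffding's lemma bounds the conditional mean of $e^{\lambda X_j}$ by
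$$\exp(-\lambda\gamma r_j+\lambda^2r_j^2/2)\le1 .$$
Thus $\mathbb Ee^{\lambda X}\le1$, and $\mathbb P(X>kLt/\gamma)\le e^{-2Lt}\le R^{-2t}$. A union bound over at most $nR^t$ labeled sets gives $nR^{-t}\le\xi$. $\square$

The algorithm cannot compute $g^*$, since it does not know the ensemble. Instead, it simulates $N$ cases of $\mathcal B$ and computes the lexicographically least model $g$ that fits them all. This takes at most $p$ linear programs. The analysis uses the sampling argument for convex programs from [18,19].

**Lemma 6** *With probability at least $1-(N+1)\xi-\eta/4$, the model $g$ exists and fits the actual case $\mathbf x$.*

**Proof.** Consider the $N+1$ polytopes of the simulated cases and the actual case. Except with probability $(N+1)\xi$, they all contain $g^*$.

Suppose that their intersection is nonempty, and let $g^\circ$ be its lexicographically least point. The points lexicographically smaller than $g^\circ$ form a convex set that misses the intersection. By Helly's theorem, this set already misses the intersection of at most $p$ of the polytopes. Omitting any polytope other than these leaves $g^\circ$ the least point. Hence at most $p$ of the cases are not fitted by the model computed from the other $N$.

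Given the tables, the $N+1$ cases are independent and identically distributed. So the probability that the intersection is nonempty and the actual case is one of these exceptions is at most $p/(N+1)\le\eta/4$. $\square$

## 5 Finding the Most Probable Explanation

The bottom-up pass will make errors, and the MPE need not agree with the actual case. We show that both discrepancies are sparse in every large cluster. Arguments of this kind are used for the algorithmic local lemma [20] and for decoding expander codes under random errors [21].

### 5.1 Stability

Call a case $\mathbf x$ *stable* if, for every cluster $A$ and every $\mathbf z$ that differs from $\mathbf x$ exactly on a set $T\subseteq A$,
$$\ln\frac{\Pr(\mathbf z)}{\Pr(\mathbf x)}\le-\frac{\gamma D}{k}\mu(T)+2L(\mu(A)+t).\tag{4}$$

**Lemma 7** *A case is stable with probability at least $1-\xi$.*

**Proof.** Fix a labeled cluster $A$ with non-blank part $T$. Let $\mathbf z$ be $\mathbf x$ overwritten with the labels. Let $J$ be the set of children of $T$ that lie outside $T$, so $|J|\ge D\mu(T)/k-|T|$. For $j\in J$, put
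$$Y_j=\sqrt{\theta_j(x_j\mid\mathbf z_{\pi(j)})\big/\theta_j(x_j\mid\mathbf x_{\pi(j)})}$$
if $\mathbf z_{\pi(j)}\ne\mathbf x_{\pi(j)}$, and $Y_j=0$ otherwise.

By condition 2, rows $f,f'$ for different parent assignments are at distance at least $\sigma$. Hence
$$\mathbb E\sum_v\sqrt{f(v)f'(v)}=1-\tfrac12\big\|\sqrt f-\sqrt{f'}\big\|^2\le1-\tfrac18\|f-f'\|^2\le1-\gamma .$$
Revealing the pairs $(\theta_j,x_j)$ in order gives $\mathbb E\prod_{j\in J}Y_j\le e^{-\gamma|J|}$. By Markov's inequality, the product is at most $e^{-\gamma|J|+L(\mu(A)+t)}$, except with probability $R^{-\mu(A)-t}$.

If $\mathbf z$ differs from $\mathbf x$ on all of $T$, then $\Pr(\mathbf z)/\Pr(\mathbf x)\le\delta^{-|T|}\prod_jY_j^2$. Outside the exceptional event, the logarithm of this ratio is at most
$$(\ln(1/\delta)+2\gamma)|T|-2\gamma D\mu(T)/k+2L(\mu(A)+t).$$
This gives (4), because $\gamma D/k\ge\ln(1/\delta)+2\gamma$ by (1). The exceptional probabilities sum to at most $\sum_{m\ge1}n(R/2)^mR^{-m-t}\le\xi$. $\square$

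The *good event* is that training succeeds, $g$ fits $\mathbf x$, and $\mathbf x$ is stable. Cases can be simulated exactly with fair coins by rejection, under a polynomial time limit that is exceeded with probability at most $\eta/2$. By Lemmas 6 and 7, the good event thus has probability at least $1-\eta$. It does not depend on $\mathbf E$. We assume it in the lemmas of this section and the next.

### 5.2 The Bottom-up Pass

Let $S$ and $U$ be the sets of light and heavy variables in $\mathbf M$, with $|S|=s$. Fix any assignment $\mathbf y$ to $S$. A *completion* is an assignment to all variables that extends $\mathbf e$ and $\mathbf y$.

We compute a completion $\hat{\mathbf x}$ by visiting $U$ in reverse topological order. Variable $i$ receives the value $a$ that satisfies
$$\sum_{j\in\mathrm{ch}(i)}g_{ij}(a,b,\hat x_j)>0\quad\text{for all }b\ne a .$$
There is at most one such value. If there is none, the choice is arbitrary.

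Let $Q=\{i\in U:\hat x_i\ne x_i\}$. For a cluster $A\subseteq U$, let $Q_A$ be the union of the connected components of $Q$ that meet $A$ or are adjacent to it.

**Lemma 8** *Every cluster $A\subseteq U$ satisfies $\mu(Q_A)\le(\mu(A)+t)/(30H)+s$.*

**Proof.** If $i\in Q$, then $\sum_jg_{ij}(x_i,b,\hat x_j)\le0$ for some $b\ne x_i$. Replacing $\hat x_j$ by $x_j$ changes only the terms with $j\in Q\cup S$, each by at most 2. Hence
$$\gamma D\mu(\{i\})\le\ell(\{i\})+2\,|\mathrm{ch}(i)\cap(Q\cup S)| .$$
We sum this over $i\in Q_A$. A child in $Q$ of such a variable lies in $Q_A$, and every child is counted at most $k$ times. Applying (3) to the cluster $A\cup Q_A$ gives
$$\gamma D\mu(Q_A)\le\frac{kL}{\gamma}\big(2\mu(A)+2\mu(Q_A)+t\big)+2k\mu(Q_A)+2ks .$$
By (1), the coefficient of $\mu(Q_A)$ on the right is at most $\gamma D/2$. Therefore
$$\mu(Q_A)\le\frac{4kL}{\gamma^2D}(\mu(A)+t)+\frac{4k}{\gamma D}s,$$
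and (1) gives the claim. $\square$

Put $W=t+42Hs$. The next lemma says that changing a third of a large cluster never improves $\hat{\mathbf x}$.

**Lemma 9** *Let $A\subseteq U$ be a cluster with $\mu(A)>W$. If $\mathbf z$ differs from $\hat{\mathbf x}$ exactly on a set $T\subseteq A$ with $\mu(T)\ge\mu(A)/3$, then*
$$\Pr(\mathbf z)/\Pr(\hat{\mathbf x})\le R^{-2(\mu(A)-W)}<1 .$$

**Proof.** Let $\mathbf z'$ agree with $\mathbf z$ on $T$ and with $\mathbf x$ elsewhere. It differs from $\mathbf x$ on a subset of $T$ that contains $T\setminus Q_A$.

Both $\ln(\Pr(\mathbf z)/\Pr(\hat{\mathbf x}))$ and $\ln(\Pr(\mathbf z')/\Pr(\mathbf x))$ are sums with one term for each family that meets $T$. Every term has absolute value at most $\ln(1/\delta)$. If such a family avoids $Q_A\cup S$, then it avoids $Q$ as well, and its two terms coincide. There are at most $2D\mu(Q_A)+Ds$ other families.

We apply (4) to $\mathbf z'$, use $k\ln(1/\delta)/\gamma\le H$, and then use Lemma 8 and (1):
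$$
\begin{aligned}
\frac{k}{\gamma D}\ln\frac{\Pr(\mathbf z)}{\Pr(\hat{\mathbf x})}
&\le-\mu(T)+(1+4H)\mu(Q_A)+2Hs+\frac{2kL}{\gamma D}(\mu(A)+t)\\
&\le-\frac{\mu(A)}3+\frac{2+4H}{30H}(\mu(A)+t)+7Hs\\
&\le\frac{W-\mu(A)}6 .
\end{aligned}
$$
The claim follows since $\gamma D/(6k)\ge2L$. $\square$

### 5.3 Exact Repair

A *move* at a completion gives a different value to every variable of some cluster in $U$, called its *support*. Its size is the size of its support, and its *gain* is the factor by which it multiplies the probability. Two moves *conflict* if their supports meet or are adjacent. Otherwise they are *compatible*.

Completions correspond one-to-one to sets of pairwise compatible moves at $\hat{\mathbf x}$: the supports are the components of the set of changed variables. No family meets two of these supports, so the gains multiply. To find a best completion we thus need only the *improving* moves, those with gain above 1. By Lemma 9 with $T=A$, they have size at most $W$. There are at most $nR^W$ of them, and we can list them.

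It remains to choose a compatible set of maximum gain. This is a weighted independent set problem, and the components of the conflict graph may be large. We apply the following procedure to the set of improving moves.

BEST$(\mathcal K)$

1. If $\mathcal K$ is empty, return the empty set.
2. If the conflict graph on $\mathcal K$ is disconnected, call BEST on each component and return the union of the results.
3. Otherwise, let $\alpha$ be the first move of largest size in $\mathcal K$, in some fixed order. Try *rejecting* it, by calling BEST on $\mathcal K\setminus\{\alpha\}$. Try *accepting* it, by adding it to the result of BEST on the moves of $\mathcal K$ compatible with it. Return the better result.

The procedure clearly returns an optimal set. Branching on a *largest* move is what makes it efficient.

**Lemma 10** BEST *makes at most $n^3R^{2W}$ calls with a nonempty argument.*

**Proof.** Consider a call with argument $\mathcal K_0\ne\emptyset$, and choose $\alpha_0\in\mathcal K_0$. Let $\alpha_1,\dots,\alpha_r$ be the moves accepted on the way to this call, the most recent first. Let $\mathcal K_h$ be the argument of the call that accepted $\alpha_h$. For $h\ge1$, the set $\mathcal K_h$ is connected and contains $\mathcal K_{h-1}$. The move $\alpha_h$ is a largest member of $\mathcal K_h$ and is compatible with all of $\mathcal K_{h-1}$.

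We claim that the supports of $\alpha_0,\dots,\alpha_r$ lie in one cluster of size at most $W$. We build connected sets $\mathcal S_h\subseteq\mathcal K_h$, starting with $\mathcal S_0=\{\alpha_0\}$ and coloring $\alpha_0$ red. Given $\mathcal S_{h-1}$, take a shortest path $\alpha_h=\beta_0,\beta_1,\dots,\beta_m$ in $\mathcal K_h$ from $\alpha_h$ to $\mathcal S_{h-1}$. By the compatibility just noted, $m\ge2$. Add the path to obtain $\mathcal S_h$. Color $\beta_0,\dots,\beta_{m-2}$ alternately red and blue, starting with red, and leave $\beta_{m-1}$ uncolored.

Since the path is shortest, a newly colored move conflicts with no member of $\mathcal S_{h-1}$ and with no new move of its own color. So each color class is a compatible set. The uncolored move of step $h$ is no larger than the red move $\alpha_h$.

The union $A$ of all supports in $\mathcal S_r$ is a cluster. Its size is at most twice the total red size plus the total blue size. One color class therefore has total size at least $\mu(A)/3$. Applying this class improves $\hat{\mathbf x}$, so Lemma 9 gives $\mu(A)\le W$. This proves the claim.

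Label $A$ with the values of $\alpha_0,\dots,\alpha_r$, and with blanks elsewhere. The components of the non-blank part determine these moves as a set. There are thus at most $nR^W$ possible sets, and at most $n$ ways to single out $\alpha_0$. These data determine the route to the call: in step 2 follow the component of $\alpha_0$, and in step 3 accept exactly the moves $\alpha_1,\dots,\alpha_r$. Arguments shrink strictly along the route, so the call has at most $nR^W$ possible depths. $\square$

**Proof of Theorem 2.** Train $g$. For each of the at most $d^s$ assignments $\mathbf y$, compute $\hat{\mathbf x}$, list the improving moves of size at most $W$, and run BEST. Return the most probable completion found. On the good event this gives a most probable explanation, for every $\mathbf E$.

We have $R^W\le(Rn/\xi)R^{42Hs}$. The total time, with exact rational arithmetic, is therefore bounded by a fixed polynomial in $|\mathcal B|$, $1/\eta$ and $R^{H(s+1)}$. Lemma 3 gives the stated bound with $C=\mathcal O(HL\delta^{-D})$. $\square$

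The proof uses $q$ only to bound $s$. So, for fixed $k,d,\delta,\sigma$, the time is also polynomial whenever all but $\mathcal O(\log n)$ explanation variables have at least $D$ children, however small $q$ is.

**Corollary 11** *Fix $k,d,\delta,\sigma$. For a generic ensemble and a fixed evidence set, an algorithm running in time polynomial in $|\mathcal B|$ and $1/\eta$ recovers $\mathbf x_{\mathbf M}$ from $\mathcal B$ and $\mathbf x_{\mathbf E}$ with probability at most $2\eta$ below that of the best computationally unbounded procedure.*

**Proof.** The best procedure succeeds with probability $\mathbb Eq$. Run our algorithm with the time limit for $q=\eta$. Given $\mathcal B$, $\mathbf e$ and the coins, it succeeds with probability $q$ whenever it returns an MPE. Instances with $q<\eta$ contribute at most $\eta$ to $\mathbb Eq$. The probability that $q\ge\eta$ and no MPE is returned is at most $\eta$. $\square$

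## 6 Enumeration, Partial MAP and Inference

In PARTIAL MAP, a third set $\mathbf I$ of *intermediate* variables is summed out. Its decision variant is $\mathsf{NP}^{\mathsf{PP}}$-complete [22]. Even without such variables, comparing the posterior probability of the MPE with a threshold is PP-complete [23]. To treat these variants, we change the point of reference from $\hat{\mathbf x}$ to the best completion $\tilde{\mathbf x}$ found for $\mathbf y$. The constants $c$ and $C$ may be larger in this section.

**Lemma 12** *A move of size $m$ at $\tilde{\mathbf x}$ has gain at most $\min\{1,R^{-2(m-W)}\}$.*

**Proof.** The gain is at most 1 by optimality. Suppose that $m>W$, and let $\mathbf z$ be the result of the move. Consider the set of variables on which $\mathbf z$ or $\tilde{\mathbf x}$ differs from $\hat{\mathbf x}$, and let $A$ be its component containing the support. Obtain $\mathbf z^\circ$ and $\tilde{\mathbf x}^\circ$ from $\hat{\mathbf x}$ by copying the values on $A$ of $\mathbf z$ and $\tilde{\mathbf x}$, respectively. The gain equals $\Pr(\mathbf z^\circ)/\Pr(\tilde{\mathbf x}^\circ)$.

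We have $\Pr(\tilde{\mathbf x}^\circ)\ge\Pr(\hat{\mathbf x})$, since otherwise resetting $A$ to its values in $\hat{\mathbf x}$ would improve $\tilde{\mathbf x}$. By Lemma 9, $\tilde{\mathbf x}^\circ$ therefore changes a set of size less than $\mu(A)/3$. So $\mathbf z^\circ$ changes a set of size more than $2\mu(A)/3$, and Lemma 9 applied to $\mathbf z^\circ$ gives the bound. $\square$

Order the moves at $\tilde{\mathbf x}$. Their compatible sets form a *search tree*, in which the parent of a set is obtained by deleting its last move. The probability never increases on the way down.

**Theorem 13** *In the setting of Theorem 2, the following hold on the good event, for all evidence sets.*

*(a) Given $0<\tau\le1$, all explanations with posterior probability at least $\tau q$ can be listed in time $(2/(\tau q))^C(|\mathcal B|/\eta)^c$.*

*(b)* PARTIAL MAP *with $l$ intermediate variables can be solved in time $(2d^l/q')^C(|\mathcal B|/\eta)^c$, where $q'$ is the posterior probability of its solution.*

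**Proof.** (a) Find the MPE first. Then, for each $\mathbf y$, explore the search tree, pruning where the probability falls below $\tau$ times that of the MPE. Only moves with gain at least $\tau$ are needed. By Lemma 12, these have size at most $W+\log_R(1/\tau)$. At most $1/(\tau q)$ nodes survive in total.

(b) Treat $\mathbf M\cup\mathbf I$ as the explanation set. Its MPE has posterior probability between $q'/d^l$ and $q'$. A solution of PARTIAL MAP has an extension with posterior probability at least $q'/d^l$, so part (a) with $\tau=d^{-l}$ lists this extension. Evaluate the restriction to $\mathbf M$ of each listed assignment by summing over $\mathbf I$, and return the best. $\square$

For inference we explore the search tree at random, in the spirit of Knuth's estimator [24].

**Theorem 14** *In the setting of Theorem 2, assume the good event. Let $0<q_0\le q$, an accuracy $0<\epsilon<1$, and an assignment $\mathbf h$ to a subset of $\mathbf M$ be given. With probability at least $1-\eta$ over fresh coins, both $\Pr(\mathbf e)$ and $\Pr(\mathbf h,\mathbf e)$ can be estimated to within $2\epsilon\Pr(\mathbf e)$. The expected time is $(2/q_0)^C(|\mathcal B|/(\eta\epsilon))^c$.*

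**Proof.** Fix $\mathbf y$. Let $w(F)$ be the gain of a compatible set $F$ at $\tilde{\mathbf x}$, and put
$$Z=\sum_Fw(F)=\Pr(\mathbf y,\mathbf e)/\Pr(\tilde{\mathbf x}).$$
Overwriting the MPE with $\mathbf y$ shows that $\Pr(\tilde{\mathbf x})\ge\delta^{Ds}q\Pr(\mathbf e)$. So $Z\le Z_0$, where $Z_0=\delta^{-Ds}/q_0$.

Discard the moves of size above $W'=2W+\lceil\log_R(n/\epsilon)\rceil$. By Lemmas 4 and 12, their gains sum to at most $\sum_{m>W'}n2^{-m}R^{2W-m}\le\epsilon$. The sets containing a given move have total weight at most $Z$ times its gain. Hence we lose weight at most $\epsilon Z$.

Explore the remaining tree from the root, entering each child independently with probability equal to the gain of the added move. A set $F$ is visited with probability $w(F)$. Counting the visited sets, or those whose completion agrees with $\mathbf h$, gives unbiased estimates of the corresponding weights.

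Sets $F,F'$ with lowest common ancestor $G$ are both visited with probability $w(G)\,w(F\setminus G)\,w(F'\setminus G)$. So both counts have second moment at most $Z^3$. Average $\lceil2d^sZ_0/(\epsilon^2\eta)\rceil$ runs. By Chebyshev's inequality, both averages are within $\epsilon Z$ of their means, except with probability $\eta/d^s$.

Multiply the averages by $\Pr(\tilde{\mathbf x})$ and sum over $\mathbf y$. A run visits at most $Z_0$ sets in expectation, so Lemma 3 gives the time bound. $\square$

Intuitively, once one explanation is probable, we can approximate $\Pr(\mathbf e)$ with small relative error and any posterior probability with small absolute error.

## 7 Intractability Results

We now examine what happens when a condition is dropped. All variables in this section are binary. We write $a\pm\rho$ for a probability whose sign is chosen by an independent fair coin for each row. Lemma 1 applies to such tables with $\omega=2\rho^2$.

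### 7.1 Arbitrary Evidence and Improbable Explanations

Let $\phi$ be a 3CNF formula with $\nu$ variables and $m$ clauses. Create a uniformly distributed root for each variable. For each clause, create $r=128m(\nu+3)$ children of its variables. Such a child is TRUE with probability $0.8\pm0.05$ if the clause is satisfied, and $0.6\pm0.05$ otherwise. This ensemble is $(\frac1{10},\frac1{20})$-generic.

**Theorem 15** *Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm finds an MPE with probability at least $\frac23$ on all $(\frac1{10},\frac1{20})$-generic binary ensembles of indegree at most 3, in either of these settings:*

*(a) there is no evidence, and $q$ is unrestricted;*

*(b) the evidence is fixed in advance, and $q\ge0.99$ with probability at least $0.9$.*

**Proof.** Given a truth assignment to the roots, the log-probability that all clause nodes are TRUE is a sum of $mr$ independent terms in $[-1,0]$. Its mean is the same for all satisfying assignments. It is lower by at least $r/4$ for all others, since
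$$\tfrac12\ln\frac{0.85\cdot0.75}{0.65\cdot0.55}>\tfrac14 .$$
All $2^\nu$ sums are within $r/16$ of their means, except with probability $2^{\nu+1}e^{-r/(128m)}<0.1$. In that event, every satisfying assignment beats every non-satisfying one by a factor of at least $e^{r/8}$.

For (a), an MPE sets all clause nodes to TRUE, as this value is the more probable one in every row. Its roots then satisfy $\phi$, if $\phi$ is satisfiable.

For (b), observe all clause nodes to be TRUE. If $\phi$ has exactly one satisfying assignment, its posterior probability is at least $1/(1+2^\nu e^{-r/8})\ge0.99$. Finding unique satisfying assignments in randomized polynomial time implies $\mathsf{NP}=\mathsf{RP}$ [25]. $\square$

### 7.2 The Size of the Perturbation

Let $f:\{0,1\}^\nu\to\{0,1\}^m$ be a uniform polynomial-time family of functions. It is *local* if each output bit depends on at most $k$ inputs, for a constant $k\ge3$. It is *almost injective* if at least 99% of the inputs are the only preimage of their image. It is *one-way* if no randomized polynomial-time algorithm inverts the image of a random input with non-negligible probability. Local one-way permutations exist if one-way permutations exist in $\mathsf{NC}^1$ [26].

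The family is *exponentially one-way* if, for some $\beta>0$ and all large $\nu$, no circuit of size $2^{\beta\nu}$ inverts it with probability $2^{-\beta\nu}$. This is a much stronger assumption. Goldreich [27] proposed local candidates of linear output length with exponential hardness; we need almost injectivity in addition.

Given a local $f$, create $\nu$ uniform roots. For each output bit, create $r=\lceil32\ln(100m)\rceil$ evidence nodes whose parents are the inputs of that bit. Each equals the output bit with probability $\frac34\pm\rho$, where $0\le\rho\le\frac18$. The evidence is generated by the network.

We say that an algorithm *succeeds* on an ensemble if the probability that $q>\frac12$ and it fails to return the best explanation is at most $0.1$. For fixed $k,d,\delta$, Theorem 2 gives an algorithm that succeeds in time $F(\sigma)|\mathcal B|^c$, with $F$ doubly exponential in a power of $1/\sigma$.

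**Theorem 16** *Let $f$ be local and almost injective.*

*(a) If $f$ is one-way, then no polynomial-time algorithm succeeds on these networks with $\rho=0$.*

*(b) Suppose that $f$ is exponentially one-way and $m=\mathcal O(\nu)$. If an algorithm succeeds on all $(\frac18,\sigma)$-generic binary ensembles of indegree at most $k$ in time $F(\sigma)|\mathcal B|^{c'}$, for a constant $c'$, then $F(\sigma)\ge2^{2^{\Omega(1/\sigma^2)}}$ as $\sigma\to0$.*

**Proof.** A majority vote recovers a given output bit except with probability $e^{-r/32}\le1/(100m)$. An unbounded observer therefore recovers the roots with probability at least $0.98$. Hence $\mathbb Eq\ge0.98$ and $\mathbb P(q\le\frac12)\le0.04$. The probability that $q>\frac12$ and the actual roots form the MPE is then at least $0.96$. An algorithm that succeeds thus returns the actual roots with probability at least $0.86$.

If $\rho=0$, the evidence can be simulated from the image under $f$. This proves (a).

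For (b), put $\rho=2^k\sigma$. For small $\sigma$, the ensemble is $(\frac18,\sigma)$-generic by Lemma 1. An inverter draws the perturbed tables, but simulates the evidence with the unperturbed probabilities. Consider the likelihood ratio of the true distribution of roots, tables and evidence to this simulated one. Under the simulated distribution, its second moment is
$$(1+16\rho^2/3)^{mr}\le e^{6\rho^2mr}.$$
By the Cauchy–Schwarz inequality, the inverter finds the input with probability at least $0.86^2e^{-6\rho^2mr}$.

Take $\nu=\lfloor2^{a/\sigma^2}\rfloor$ for a constant $a>0$. Then $\rho^2mr=\mathcal O((a+\sigma^2)\nu)$. For small enough $a$ and $\sigma$, the probability of inversion exceeds $2^{-\beta\nu}$. The inverter has circuits of size polynomial in $F(\sigma)$ and $\nu$, so $F(\sigma)\ge2^{\Omega(\nu)}$. $\square$

### 7.3 Intermediate Variables

Intermediate variables can filter out the perturbation, by means of von Neumann's majority construction [28]. In the network above, replace each evidence node by a complete ternary tree of depth $h=\lceil\log_3(mr)\rceil$, directed towards its top node. A leaf has the inputs of the output bit as parents and computes that bit. Every other node computes the majority of its three parents. Each node errs with probability $0.01\pm0.005$.

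The top nodes form the evidence set, the other tree nodes are intermediate, and the $\nu$ roots form the explanation set. The ensemble has polynomial size and is generic, with constants depending only on $k$. Success is defined as before, with $q$ the posterior probability of the best assignment to the roots.

**Theorem 17** *If $f$ is local, almost injective and one-way, then no polynomial-time algorithm for* PARTIAL MAP *succeeds on these ensembles.*

**Proof.** Fix the tables and the roots. By induction, every tree node differs from its output bit with probability at most $0.02$, since $0.015+3(0.02)^2\le0.02$. As in Theorem 16, an algorithm that succeeds returns the roots with probability at least $0.86$.

Compare two inputs that give the same value to some output bit. At a leaf of a tree for this bit, the two probabilities of TRUE differ by at most $0.01$. The parents of an inner node are independent given the roots, so its probability is multilinear in theirs. Where all three err with probability at most $0.02$, each partial derivative has absolute value at most $0.05$. Indeed, the other two parents disagree with probability at most $0.04$, and when they agree the two relevant rows differ by at most $0.01$. The difference is thus multiplied by at most $0.15$ per level, and is at most $0.01/(mr)$ at the top.

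Given an image under $f$, an inverter draws the tables and simulates each tree from any local input that yields the right output bit. The result is within total variation distance $0.01$ of the true experiment. So it inverts $f$ with probability at least $0.85$. $\square$

## 8 Conclusion

In generic networks with bounded indegree and a bounded number of values, and for evidence that the network itself generates, an explanation with a high posterior probability can with high probability be found efficiently. The graph may have any treewidth and any depth. For the computational modeler, this turns the appeal to a "highly probable explanation" into a valid argument for tractability, with explicit conditions. One of these deserves attention: the evidence must nearly determine the intermediate variables too, unless there are few of them.

The result has limits. The constants are far too large for practical use, and Theorem 16 indicates that this is partly unavoidable. The algorithm does not certify its answer. The tables must also be drawn independently, so a single perturbed table shared by many variables is not covered in general. We leave open which shared tables admit a similar result.

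## References

[1] Shimony, S. E. (1994) Finding MAPs for belief networks is NP-hard. *Artificial Intelligence*, **68**, 399–410.

[2] Abdelbar, A. M. and Hedetniemi, S. M. (1998) Approximating MAPs for belief networks is NP-hard and other theorems. *Artificial Intelligence*, **102**, 21–38.

[3] Kwisthout, J. (2011) Most probable explanations in Bayesian networks: complexity and tractability. *International Journal of Approximate Reasoning*, **52**, 1452–1469.

[4] Sy, B. K. (1992) Reasoning MPE to multiply connected belief networks using message-passing. *Proceedings of AAAI*, pp. 570–576.

[5] Bodlaender, H. L., van den Eijkhof, F., and van der Gaag, L. C. (2002) On the complexity of the MPA problem in probabilistic networks. *Proceedings of ECAI*, pp. 675–679.

[6] Spielman, D. A. and Teng, S.-H. (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, **51**, 385–463.

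[7] Dagum, P. and Luby, M. (1997) An optimal approximation algorithm for Bayesian inference. *Artificial Intelligence*, **93**, 1–27.

[8] Kwisthout, J. (2015) Tree-width and the computational complexity of MAP approximations. *Journal of Artificial Intelligence Research*, **53**, 699–720.

[9] Abbe, E., Bandeira, A. S., and Hall, G. (2016) Exact recovery in the stochastic block model. *IEEE Transactions on Information Theory*, **62**, 471–487.

[10] Globerson, A., Roughgarden, T., Sontag, D., and Yildirim, C. (2014) Tight error bounds for structured prediction. arXiv:1409.5834.

[11] Bello, K. and Honorio, J. (2019) Exact inference in structured prediction. arXiv:1906.00451.

[12] El Alaoui, A. and Montanari, A. (2019) On the computational tractability of statistical estimation on amenable graphs. arXiv:1904.03313.

[13] Guruswami, V., Hsieh, J.-T., Kothari, P. K., and Manohar, P. (2023) Efficient algorithms for semirandom planted CSPs at the refutation threshold. arXiv:2309.16897.

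[14] Kalai, A. T., Samorodnitsky, A., and Teng, S.-H. (2009) Learning and smoothed analysis. *Proceedings of FOCS*, pp. 395–404.

[15] Kiefer, J. and Wolfowitz, J. (1962) Channels with arbitrarily varying channel probability functions. *Information and Control*, **5**, 44–54.

[16] Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

[17] Hinton, G. E., Dayan, P., Frey, B. J., and Neal, R. M. (1995) The wake-sleep algorithm for unsupervised neural networks. *Science*, **268**, 1158–1161.

[18] Gärtner, B. and Welzl, E. (2001) A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, **25**, 569–590.

[19] Calafiore, G. and Campi, M. C. (2005) Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, **102**, 25–46.

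[20] Beck, J. (1991) An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, **2**, 343–365.

[21] Fawzi, O., Grospellier, A., and Leverrier, A. (2018) Efficient decoding of random errors for quantum expander codes. *Proceedings of STOC*, pp. 521–534.

[22] Park, J. D. and Darwiche, A. (2004) Complexity results and approximation strategies for MAP explanations. *Journal of Artificial Intelligence Research*, **21**, 101–133.

[23] De Campos, C. P. and Cozman, F. G. (2005) The inferential complexity of Bayesian and credal networks. *Proceedings of IJCAI*, pp. 1313–1318.

[24] Knuth, D. E. (1975) Estimating the efficiency of backtrack programs. *Mathematics of Computation*, **29**, 121–136.

[25] Valiant, L. G. and Vazirani, V. V. (1986) NP is as easy as detecting unique solutions. *Theoretical Computer Science*, **47**, 85–93.

[26] Applebaum, B., Ishai, Y., and Kushilevitz, E. (2006) Cryptography in NC⁰. *SIAM Journal on Computing*, **36**, 845–888.

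[27] Goldreich, O. (2000) Candidate one-way functions based on expander graphs. ECCC Report TR00-090.

[28] von Neumann, J. (1956) Probabilistic logics and the synthesis of reliable organisms from unreliable components. In Shannon, C. E. and McCarthy, J. (eds.), *Automata Studies*, pp. 43–98. Princeton University Press.
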